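# A Short Proof of the Excess Risk Bound for Generalized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized boosting learns a representation by greedily adding weak feature transformers and refitting a linear classifier. Its main guarantee is an excess risk bound of Suggala, Liu and Ravikumar. In this work, we prove this bound using one uniform deviation inequality, one pointwise estimate and one linear recurrence. The simplification comes from measuring the gradient in $L_1$, which turns the progress of a boosting step into a single sample average. The proof covers the full parameter range of the original theorem and both of its update rules. It also needs a weaker form of weak learning and removes one of the two Rademacher terms. The printed theorem needs a correction to a numerical constant and to a normalization. We show that both corrections are necessary and that our constant is optimal.

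## 1 Introduction

Boosting combines many weak learners into an accurate predictor. In the generalized boosting framework of Suggala et al. [8], the weak learners are feature maps, and the maps available in one round may depend on earlier rounds. Layer-by-layer training of residual networks is a special case. Theorem 4.1 of [8] bounds the risk of the resulting classifier against that of any square integrable reference classifier.

The original proof shows that the algorithm performs inexact gradient descent on the population risk. This takes three probabilistic estimates: a uniform deviation bound for losses, another for correlations with the gradient, and a Chernoff bound for the $L_2$ norm of the gradient. The resulting pair of recurrences is solved, after a burn-in period, by invoking a lemma on sequences due to Temlyakov [9].

In this work, we analyze the whole boosting step on the sample and pass to the population once. Unlike the $L_2$ norm, the empirical $L_1$ norm of the gradient is a sample average, so it can be added to the loss at no cost in Rademacher complexity. This eliminates both gradient estimates. A pointwise inequality then gives a recurrence with coefficient exactly $1-\alpha/t$, valid from the first round. This eliminates the burn-in period and the sequence lemma. The complete proof is Appendix A. Its only external inputs are the standard Rademacher bound and vector contraction, both of which the original proof also uses.

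**Related Work.** The closest work is [8], from which we keep the pseudoinverse comparison with the reference classifier and the splitting of the Rademacher complexity into two parts. Its optimization argument follows Temlyakov [9]. Zozoulenko et al. [11] apply the theorem to random feature networks; we know of no other proof of it. Conditions on the $L_1$ norm of the gradient are implicit in Freund and Schapire [3] and explicit in Nitanda and Suzuki [7], who also study sample splitting. Zhang and Yu [10, Lemmas 4.1–4.2] analyze boosting by unrolling a linear recurrence, and recurrences with coefficient $1-\alpha/t$ go back to Chung [2]. Our contribution is to combine these ideas so that the gradient needs no statistical analysis of its own.

## 2 Preliminaries

This section fixes notation and recalls the algorithm.

**Notation.** Let $(X,Y)\sim P$ on $\mathcal X\times\{0,\dots,K-1\}$. We write $|\cdot|$ for the Euclidean norm, $Ph$ for the mean of $h(X,Y)$, and $\|h\|_P=(P|h|^2)^{1/2}$. The loss $\ell(\cdot,y)$ is convex on $\mathbb R^K$. A feature map $\phi:\mathcal X\to\mathbb R^D$ and a matrix $W\in\mathbb R^{K\times D}$ have risk $R(W,\phi)=P\,\ell(W\phi(x),y)$.

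The $n$ i.i.d. samples are split into batches $S_1,\dots,S_T$ of size $\tilde n=\lfloor n/T\rfloor\geq1$. We write $P_th$ for the average of $h$ over $S_t$. For a class $\mathcal F$ of vector-valued maps used in round $t$, let

$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1{\tilde n}\sum_{i,k}\rho_{ik}[f(x_{t,i})]_k,\qquad \mathcal R(\mathcal W,\mathcal G_t)=\mathcal R(\{Wg:W\in\mathcal W,\ g\in\mathcal G_t\}).$$

The expectation is over $S_t$ and independent uniform signs $\rho_{ik}$, given the earlier batches. As usual, suprema are assumed measurable.

**Generalized Boosting.** The algorithm starts from $W_0\in\mathcal W$ and a bounded map $\phi_0$. (The estimates in [8] take $\phi_0=0$.) Round $t$ uses the batch $S_t$ and a class $\mathcal G_t$ determined by the earlier rounds. Write $f_t=W_t\phi_t$ and

$$z_t(x,y)=W_{t-1}^\top\nabla\ell(f_{t-1}(x),y).$$

On $S_t$, this is the empirical functional gradient. The *gradient greedy* update is

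$$g_t\in\operatorname*{argmin}_{g\in\mathcal G_t}P_t\langle g,z_t\rangle,\qquad \phi_t=\phi_{t-1}+\eta_tg_t,\qquad W_t\in\operatorname*{argmin}_{W\in\mathcal W}P_t\,\ell(W\phi_t,y).$$

The *exact greedy* update instead minimizes $P_t\,\ell(W(\phi_{t-1}+\eta_tg),y)$ jointly over $W\in\mathcal W$ and $g\in\mathcal G_t$.

## 3 Excess Risk Bounds

In this section, we state the risk bound and compare it with the printed version. Throughout, every $g\in\mathcal G_t$ satisfies $\sup_x|g(x)|\le B$, where $B>0$.

**Definition 3.1.** *Let $\beta\in(0,1]$ and $\epsilon_t\ge0$. The class $\mathcal G_t$ is a $(\beta,\epsilon_t)$-weak learner if, for every batch $S_t$, some $g\in\mathcal G_t$ satisfies*

$$P_t\langle g,-z_t\rangle\ge\beta B\,P_t|z_t|-\epsilon_t. \tag{1}$$

The proof in [8, Lemma E.2] assumes (1) with the larger quantity $(P_t|z_t|^2)^{1/2}$ in place of $P_t|z_t|$. Our condition is therefore weaker. Definition 4.1 of [8] is normalized differently from that proof, and we treat it in Proposition 3.2.

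**Theorem 3.1 (Gradient Greedy).** *Let $\ell$ be convex, $L$-Lipschitz and $M$-smooth in its first argument. Assume $\sigma_{\min}^2I\preceq WW^\top\preceq\sigma_{\max}^2I$ for all $W\in\mathcal W$, with $\sigma_{\min}>0$, and let each $\mathcal G_t$ be a $(\beta,\epsilon_t)$-weak learner. Take $\eta_t=ct^{-s}$, with $c>0$ and $s\in(\frac{\beta+1}{\beta+2},1)$. Fix $\alpha\in(0,\beta(1-s))$ and any $f^*=W^*\phi^*$ with $\|f^*\|_P<\infty$. Then, with probability at least $1-\delta$, the gradient greedy iterates satisfy*

$$R(W_T,\phi_T)\le R(W^*,\phi^*)+C\left(\frac1{T^\alpha}+T^{2-s}\sqrt{\frac{\log(T/\delta)}{\tilde n}}\right)+\sum_{t=1}^T\eta_t\Big(2\sqrt2\,L\,\mathcal R(\mathcal W,\mathcal G_t)+\epsilon_t\Big). \tag{2}$$

*The constant $C$ depends only on $L,M,B,K,\sigma_{\min},\sigma_{\max},c,s,\alpha,\beta,\sup|\phi_0|$ and $\|f^*\|_P$.*

*Proof Sketch.* Smoothness and (1) bound the sample average of

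$$\ell(f_t,y)-\ell(f_{t-1},y)+\beta B\eta_t|z_t|.$$

One Rademacher bound transfers this to the population. By convexity, $\beta B\eta_tP|z_t|$ is at least $\alpha/t$ times the current excess risk, up to an error $O(t^{s-2})$. Unrolling the resulting recurrence gives (2). Appendix A has the details. □

**Remarks.**

- The bound has no $\mathcal R(\mathcal G_t)$ term. In [8], that term comes from the deviation bound for gradient correlations, which we do not need.
- In label space, the condition of Freund and Schapire [3] gives (1) with the same edge $\beta$. The conversion to an $L_2$ condition in [8, Appendix C] divides the edge by the square root of the sample size.

The same argument handles the other update rule.

**Corollary 3.1 (Exact Greedy).** *Theorem 3.1 also holds for the exact greedy iterates.*

The rest of this section concerns two details of the printed theorem. Neither is used in the proof of Theorem 3.1. First, in place of the last sum in (2), the printed bound has

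$$2\sum_{t=1}^T\eta_t\big(L\mathcal R(\mathcal W,\mathcal G_t)+L\mathcal R(\mathcal G_t)+\epsilon_t\big). \tag{3}$$

Its derivation omits the factor $\sqrt2$ in Maurer's inequality, a factor $2$ in Lemma E.1, and the factor $\sigma_{\max}$ from Lemma E.2. With these restored, the two complexity terms are $4\sqrt2L\mathcal R(\mathcal W,\mathcal G_t)+2\sqrt2\sigma_{\max}L\mathcal R(\mathcal G_t)$. So (2) implies the bound that the original argument supports. We can also say exactly when (3) is valid.

**Proposition 3.1.** *Allow $C$ to depend also on $D$.*

*(a) In (2), one may replace $\mathcal R(\mathcal W,\mathcal G_t)$ by $\mu_t=\min\{\mathcal R(\mathcal W,\mathcal G_t),\sigma_{\max}\mathcal R(\mathcal G_t)\}$. In particular, the bound holds with (3) as its last sum whenever $\sigma_{\max}\le1+\sqrt2$.*

*(b) For every $\sigma_{\max}>1+\sqrt2$, the bound with (3) fails on an instance satisfying all the hypotheses of [8]. Moreover, $2\sqrt2$ in (2) cannot be replaced by a smaller absolute constant.*

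Second, Definition 4.1 of [8] asks for a $g\in\mathcal G_t$ with

$$P_t\langle g,-z_t\rangle\ge\beta B(\mathcal G_t)(P_t|z_t|^2)^{1/2}-\epsilon_t,\qquad B(\mathcal G_t)=\sup_{g\in\mathcal G_t}(P_t|g|^2)^{1/2}, \tag{4}$$

and the proof there identifies $B(\mathcal G_t)$ with $B$. Some lower bound on $B(\mathcal G_t)$ is necessary. Indeed, $\mathcal G_t=\{0\}$ satisfies (4) with $\epsilon_t=0$ and has zero complexity, yet the algorithm never leaves $\phi_0=0$. Any positive lower bound is enough.

**Proposition 3.2.** *Theorem 3.1 and Proposition 3.1(a) hold with (4) in place of (1), provided $\mathbb E[B(\mathcal G_t)^2\mid S_1,\dots,S_{t-1}]\ge b^2>0$ for all $t$. The constant $C$ then depends also on $b$.*

## 4 Conclusion

The risk bound for generalized boosting can be proved without showing that the chosen features align with the population gradient. It suffices to write the empirical progress as one average and transfer that average to the population. This gives a shorter proof under a weaker condition, with one complexity term and the optimal constant in front of it.

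## A Proof of Theorem 3.1

Let $r_t=R(W_t,\phi_t)-R(W^*,\phi^*)$ and $\Delta=\sqrt{\log(T/\delta)/\tilde n}$. The constant $C$ may change from line to line. Since $\sum_{i\le t}i^{-s}\le t^{1-s}/(1-s)$, we have the pointwise bounds

$$|z_t|\le\sigma_{\max}L,\qquad |\phi_{t-1}+\eta_tg|\le|\phi_0|+\frac{cB}{1-s}\,t^{1-s}\quad\text{for }g\in\mathcal G_t\cup\{0\}. \tag{5}$$

As $\ell$ is Lipschitz, $|r_0|,|r_1|\le C$. We may therefore assume $T\ge2$, so that $\tilde n^{-1/2}\le C\Delta$.

**Bounding one step.** Condition on $S_1,\dots,S_{t-1}$. This fixes $W_{t-1},\phi_{t-1},z_t$ and $\mathcal G_t$. For $W\in\mathcal W$ and $g\in\mathcal G_t$, define

$$h_{W,g}(x,y)=\ell\big(W(\phi_{t-1}+\eta_tg)(x),y\big)-\ell(f_{t-1}(x),y)+\beta B\eta_t|z_t(x,y)|.$$

The greedy choice $g_t$ satisfies (1). Using in turn the optimality of $W_t$, smoothness and (1), we get

$$P_th_{W_t,g_t}\le P_th_{W_{t-1},g_t}\le\eta_tP_t\big[\langle g_t,z_t\rangle+\beta B|z_t|\big]+\frac M2\sigma_{\max}^2B^2\eta_t^2\le\eta_t\epsilon_t+Ct^{-2s}. \tag{6}$$

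For fixed $(x,y)$, the value $h_{W,g}(x,y)$ is an $L$-Lipschitz function of $W(\phi_{t-1}+\eta_tg)(x)$. By (5), $|h_{W,g}|\le Ct^{1-s}$. Each row of $W$ has norm at most $\sigma_{\max}$, so the class of maps $W(\phi_{t-1}+\eta_tg)$ has Rademacher complexity at most

$$\eta_t\mathcal R(\mathcal W,\mathcal G_t)+\sigma_{\max}\sum_{k=1}^K\mathbb E\Big|\frac1{\tilde n}\sum_i\rho_{ik}\phi_{t-1}(x_{t,i})\Big|\le\eta_t\mathcal R(\mathcal W,\mathcal G_t)+\frac{Ct^{1-s}}{\sqrt{\tilde n}}.$$

The last inequality holds because each signed average has second moment $\|\phi_{t-1}\|_P^2/\tilde n$. By the Rademacher bound and vector contraction (Theorems E.1 and E.2), with probability at least $1-\delta/T$,

$$Ph_{W,g}\le P_th_{W,g}+2\sqrt2L\eta_t\mathcal R(\mathcal W,\mathcal G_t)+Ct^{1-s}\Delta\qquad\text{for all }W,g. \tag{7}$$

Apply (7) at $(W_t,g_t)$, use (6), and take a union bound over $t$. With probability at least $1-\delta$, every $t\le T$ satisfies

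$$r_t-r_{t-1}+\beta B\eta_tP|z_t|\le Ct^{-2s}+e_t, \tag{8}$$

where $e_t=\eta_t\big(2\sqrt2L\mathcal R(\mathcal W,\mathcal G_t)+\epsilon_t\big)+Ct^{1-s}\Delta\ge0$.

**Bounding the gradient from below.** The pseudoinverse of $W_{t-1}$ satisfies $W_{t-1}W_{t-1}^\dagger=I$ and has operator norm at most $1/\sigma_{\min}$. Put $u=|\phi_0|+|f^*|/\sigma_{\min}$, so that $Pu^2\le C$. Convexity and (5) give, pointwise,

$$\ell(f_{t-1},y)-\ell(f^*,y)\le\langle z_t,\phi_{t-1}-W_{t-1}^\dagger f^*\rangle\le|z_t|\Big(\frac{cB}{1-s}\,t^{1-s}+u\Big). \tag{9}$$

For every $\lambda>0$ we have $u\le\lambda+u^2/\lambda$. Choose

$$\lambda=cB\Big(\frac\beta\alpha-\frac1{1-s}\Big)t^{1-s},$$

which is positive because $\alpha<\beta(1-s)$. The right side of (9) is then at most $\frac t\alpha\beta B\eta_t|z_t|+Ct^{s-1}u^2$. Integrating and multiplying by $\alpha/t$ yields

$$\frac\alpha t\,r_{t-1}\le\beta B\eta_tP|z_t|+Ct^{s-2}. \tag{10}$$

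**Summing over rounds.** Adding (8) and (10), we obtain

$$r_t\le\Big(1-\frac\alpha t\Big)r_{t-1}+C(t^{-2s}+t^{s-2})+e_t.$$

The factors $1-\alpha/j$ lie in $(0,1)$, and

$$\prod_{j=t+1}^T\Big(1-\frac\alpha j\Big)\le\exp\Big(-\alpha\sum_{j=t+1}^T\frac1j\Big)\le\Big(\frac{t+1}{T+1}\Big)^\alpha.$$

Unrolling the recurrence therefore gives

$$r_T\le\frac1{T^\alpha}\Big(|r_0|+C\sum_{t=1}^\infty(t+1)^\alpha(t^{-2s}+t^{s-2})\Big)+\sum_{t=1}^Te_t.$$

The assumption $s>\frac{\beta+1}{\beta+2}$ is equivalent to $\beta(1-s)<2s-1$. Hence $\alpha<2s-1$. Also $\alpha<1-s$, so the series converges. Since $\sum_{t\le T}t^{1-s}\le T^{2-s}$, this proves (2). □

## B Proof of Corollary 3.1

The update rule enters only in (6). Let $g$ satisfy (1). The exact greedy pair minimizes $P_th_{W,g'}$ over all $(W,g')$, so $P_th_{W_t,g_t}\le P_th_{W_{t-1},g}$. The remaining inequalities of (6) hold with $g$ in place of $g_t$. □

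## C Proof of Proposition 3.1

**Part (a).** Only (7) changes. By the usual volume bound, $\mathcal W$ contains a $(\sigma_{\max}/T^2)$-net $\mathcal N$ in operator norm with $|\mathcal N|\le(1+2T^2)^{KD}$.

Fix $W\in\mathcal N$. Then $h_{W,g}(x,y)$ is an $\eta_tL$-Lipschitz function of $Wg(x)$, and also an $\eta_t\sigma_{\max}L$-Lipschitz function of $g(x)$. Apply Theorems E.1 and E.2 with whichever description gives the smaller bound, at failure probability $\delta/(T|\mathcal N|)$. Since $\log(T|\mathcal N|/\delta)\le C\log(T/\delta)$, a union bound gives (7) for all $W\in\mathcal N$, with $\mu_t$ in place of $\mathcal R(\mathcal W,\mathcal G_t)$.

Moving any $W\in\mathcal W$ to its nearest net point changes $h_{W,g}$ by at most $Ct^{1-s}/T^2\le Ct^{-2s}$. This is absorbed in (8), which proves the first claim. If $\sigma_{\max}\le1+\sqrt2$, then

$$2\sqrt2\,\mu_t\le2(1+\sigma_{\max}^{-1})\mu_t\le2\mathcal R(\mathcal W,\mathcal G_t)+2\mathcal R(\mathcal G_t),$$

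which proves the second.

**Part (b).** Write $\sigma=\sigma_{\max}$. Take $K=D=2$, $\mathcal W=\{\sigma I\}$, $\phi_0=\phi^*=0$ and $v=(1,-1)/\sqrt2$. Let $X$ be uniform on $[0,1]$ and let $Y=1$. The loss

$$\ell(w,y)=\log\big(1+e^{(2y-1)\langle v,w\rangle}\big)$$

is convex, $1$-Lipschitz and $1$-smooth. Fix $p\in(\frac12,1)$. Let every $\mathcal G_t$ be the class $\mathcal G$ consisting of $0$ and the maps $g_A=(1-2\cdot\mathbf 1_A)v$ for finite $A\subset[0,p]$. Then $B=B(\mathcal G)=1$. The choice $g=0$ satisfies both (1) and (4) on every batch, with $\epsilon_t=\beta\sigma$.

The variables $\xi_i=(\rho_{i1}-\rho_{i2})/\sqrt2$ have mean $0$ and variance $1$, and $\mathbb E\max(-\xi_i,0)=\sqrt2/4$. Hence

$$\mathcal R(\mathcal G)\le\mathbb E\Big|\frac1{\tilde n}\sum_i\xi_i\Big|+2p\,\mathbb E\max(-\xi_1,0)\le\frac1{\sqrt{\tilde n}}+\frac p{\sqrt2},\qquad\mathcal R(\mathcal W,\mathcal G)=\sigma\mathcal R(\mathcal G).$$

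Fix $T$ and let $\tilde n\to\infty$. With probability tending to one, more than half of every batch lies in $[0,p]$. We claim that on this event, almost surely, $\phi_t=a_tv$ outside a finite set, where $a_t=\sum_{i\le t}\eta_i$.

Suppose this holds for $t-1$. The fresh batch almost surely misses the exceptional set, so $z_t$ is the same positive multiple of $v$ at all its points. Taking $A$ to be the batch's inputs in $[0,p]$ gives $P_t\langle g_A,z_t\rangle<0$. Thus $g_t\ne0$, and the claim follows by induction. Consequently $R(W_T,\phi_T)\ge\sigma a_T$.

With $\delta=\frac12$, the bound using (3) is at most

$$\log2+C+a_T\big(\sqrt2\,p(\sigma+1)+2\beta\sigma\big)+o(1).$$

If $\sigma>1+\sqrt2$, then $(\sigma+1)/\sqrt2<\sigma$. So the coefficient of $a_T$ is less than $\sigma$ when $p$ is close to $\frac12$ and $\beta$ is small. Since $a_T\to\infty$, choosing $T$ large and then $\tilde n$ large violates the bound.

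Finally, replacing $2\sqrt2$ by $\kappa\geq0$ in (2) gives the coefficient $\sigma(\kappa p/\sqrt2+\beta)$. The same argument rules out every $\kappa<2\sqrt2$. □

## D Proof of Proposition 3.2

Let $b_t=\mathbb E[B(\mathcal G_t)^2\mid S_1,\dots,S_{t-1}]^{1/2}$. Then $b\le b_t\le B$, and $\|g\|_P\le b_t$ for every $g\in\mathcal G_t$.

Changing one sample changes $B(\mathcal G_t)^2$ by at most $B^2/\tilde n$. Apply Theorem E.3(i) to $B(\mathcal G_t)^2$ and Theorem E.3(ii) to $|z_t|^2/(\sigma_{\max}L)^2$. Using $\sqrt a-\sqrt{a'}\le\max(a-a',0)/\sqrt a$ for $a>0$, we find that with probability at least $1-\delta/(2T)$,

$$B(\mathcal G_t)\ge b_t-C\Delta,\qquad(P_t|z_t|^2)^{1/2}\ge\|z_t\|_P-C\Delta.$$

The quantities being compared are nonnegative and bounded by $C$. Hence $B(\mathcal G_t)(P_t|z_t|^2)^{1/2}\ge b_t\|z_t\|_P-C\Delta$.

Now repeat (6) and (7), dropping the last term of $h_{W,g}$, using (4), and allowing failure probability $\delta/(2T)$. For Proposition 3.1(a), use the version of (7) from Appendix C. With probability at least $1-\delta$, for all $t\le T$,

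$$r_t\le r_{t-1}-\beta\eta_tb_t\|z_t\|_P+Ct^{-2s}+e_t.$$

Put $A_t=cB+\|u\|_P+\sum_{i\le t}\eta_ib_i$ and $q_t=\eta_tb_t/A_{t-1}\in[0,1]$. The first inequality of (9) and Cauchy–Schwarz give $r_{t-1}\le A_{t-1}\|z_t\|_P$. Therefore

$$r_t\le(1-\beta q_t)r_{t-1}+Ct^{-2s}+e_t.$$

As in [9, Section 5], we use $0\le1-\beta q_t\le(1+q_t)^{-\beta}=(A_{t-1}/A_t)^\beta$. Unrolling gives

$$r_T\le A_T^{-\beta}\Big(A_0^\beta|r_0|+C\sum_{t=1}^TA_t^\beta t^{-2s}\Big)+\sum_{t=1}^Te_t.$$

Since $cb\,t^{1-s}\le A_t\le Ct^{1-s}$ for $t\ge1$, and $\beta(1-s)<2s-1$, the first term is at most $CT^{-\beta(1-s)}\le CT^{-\alpha}$. □

## E Some Useful Results

**Theorem E.1** (Rademacher bound [1]; in this form, [6, Theorem 3.3]). *Let $\mathcal H$ be a class of functions with values in $[-a,a]$, and let $Z,Z_1,\dots,Z_m$ be i.i.d. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathbb Eh(Z)\le\frac1m\sum_ih(Z_i)+2\,\mathbb E\sup_{h'\in\mathcal H}\frac1m\sum_i\rho_ih'(Z_i)+a\sqrt{\frac{2\log(1/\delta)}m}.$$

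**Theorem E.2** (Maurer [4, Corollary 4]). *Let $\mathcal F$ be a class of maps from $\mathcal X$ to a Euclidean space, let $x_1,\dots,x_m\in\mathcal X$, and let $H_1,\dots,H_m$ be real $\Lambda$-Lipschitz functions on that space. Then*

$$\mathbb E_\rho\sup_{f\in\mathcal F}\sum_i\rho_iH_i(f(x_i))\le\sqrt2\,\Lambda\,\mathbb E_\rho\sup_{f\in\mathcal F}\sum_{i,k}\rho_{ik}[f(x_i)]_k.$$

The last result is used only in Appendix D.

**Theorem E.3** (Bounded differences and Chernoff bounds; see [5]). *Each of the following holds with probability at least $1-\delta$.*

*(i) If $F$ is a function of $m$ independent variables, and changing one variable changes $F$ by at most $a/m$, then $F\ge\mathbb EF-a\sqrt{\log(1/\delta)/(2m)}$.*

*(ii) The average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$ is at least $\mu-\sqrt{2\mu\log(1/\delta)/m}$.*
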